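\documentclass[11pt,reqno]{amsart}
\usepackage[margin=25mm,a4paper]{geometry}
\usepackage{mathtools,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\real}{\mathbb R}
\newcommand{\WW}{\mathcal W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sU}{\mathsf U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[CIR processes driven by one Brownian motion]{Cox--Ingersoll--Ross and squared Bessel processes below the Feller threshold: a decomposition of their common Brownian motion}
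\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Cox--Ingersoll--Ross (CIR) processes $dX=(a-bX)\,dt+\sqrt{2X}\,dW$, $X_0=0$, for all $a\in(0,1)$ at once, with one Brownian motion $W$ and a fixed $b\ge0$. The case $b=0$ corresponds to squared Bessel processes. We prove that the last zeros of these processes before time $t$ cut $W$ into pieces whose lengths form a uniform stick-breaking of $[0,t]$. Given the lengths, the pieces are independent, and their law is built explicitly from Bessel processes of dimensions $2a$ and $2-2a$. This is a nonlinear counterpart of the decomposition of Brownian motion by its convex minorant. We give two applications. When the noise is repeated with period $t$, the largest periodic solution that touches zero has a parameter $a^*$ with $\pr(a^*\le a)=(e^{abt}-1)/(e^{bt}-1)$, which is the uniform law for $b=0$. The map $a\mapsto X_t$, although Lipschitz in $L^1$, almost surely has a dense set of points $a\in(0,1/2)$ at which its right increments have the exact exponent $a/(1-a)$.
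\end{abstract}
\maketitle

\section{Introduction}

\subsection{Historical background}
Many exact results on Brownian motion come from cutting its path at a well chosen random time. Williams \cite{Williams} described the two independent parts of a Brownian path with drift before and after its minimum; see also \cite{GP}. Vervaat \cite{Vervaat} showed that exchanging these parts in a Brownian bridge produces a Brownian excursion. Cutting at the minima of $W_s+\mu s$ for all $\mu$ at once gives the vertices of the convex minorant. Groeneboom \cite{Groeneboom} found their Poisson structure and the Brownian excursions between them. On a bounded interval the lengths of the faces form a uniform stick-breaking, see Pitman and Uribe Bravo \cite{PUB}.

All these results can be read as statements about the simplest equation with reflection at zero, $dR=\mu\,dt+dW$. Indeed, the time of the minimum of $W_s+\mu s$ is the last zero of $R$. Thus they describe how solutions with different parameters interact when the noise is the same. They rely on the fact that the drift is constant, so that the solution is an explicit function of the noise.

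There is no such formula for CIR and Bessel processes. Each of them is well understood by itself \cite{GJY,RY}. Mishura, Ralchenko and Kushnirenko \cite{MRK} raised the question of their interaction under a common Brownian motion. Working under the Feller condition, they estimated the distance between two such processes in integral norms, and interpreted the limit $b\downarrow0$ as a phase transition. Other work on Bessel processes with a common noise concerns differentiability in the starting point \cite{Altman} and continuity of hitting times in the dimension \cite{BMS}. We show that below the Feller threshold, where zero is attainable, this coupling has an exactly solvable structure.

\subsection{Overview of the results}
Our first result (Theorem~\ref{th:split}) concerns finitely many ordered diffusions with unit diffusion coefficient, started from a regular reflecting boundary and driven by one Brownian motion. Their drifts are ordered, locally Lipschitz in the interior, and of at most linear growth. Their last zeros before an independent exponential time cut the Brownian motion into independent pieces, and we find the law of every piece. The piece between two last zeros drives an ascent to a random height followed by a descent. The law of the height is expressed through the ratio of the two speed densities.

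The main result (Theorem~\ref{th:main}) treats all CIR processes with Feller ratio $a\in(0,1)$ and fixed $b\ge0$ simultaneously. The last zero before time $t$ is a pure jump function of $a$. Each jump marks a piece of the Brownian path, which we call a face. We determine the joint law of all faces and show that together they make up the whole path. For $b=0$ this gives the following construction. Break $[0,t]$ uniformly, and give the pieces independent uniform labels $a$. On each piece place a rescaled excursion made of Bessel processes of dimensions $2a$ and $2-2a$, put back to back. Concatenate the paths that drive these excursions, in decreasing order of the labels. The result is a standard Brownian motion.

Next we prove that a single face, cyclically shifted by a uniform time, is again a Brownian motion, and we invert this transformation (Theorem~\ref{th:periodic}). This extends Vervaat's theorem from the bridge to unconditioned Brownian motion. It also gives the law of a critical parameter of the periodic CIR equation.

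Finally, we return to the question of \cite{MRK} about the distance between processes with close coefficients, now for a fixed path of $W$. The label $a$ of each face with $a<1/2$ is a singular point of the map $a\mapsto X_t$, with right exponent $a/(1-a)$ (Theorem~\ref{th:exponent}).

The closest earlier work is Bertoin's renewal theory for embedded regenerative sets \cite{Bertoin}; other nested families of such sets are studied in \cite{BP,Lambert}. The independent increments and the Dirichlet laws of last passage \emph{times} belong to that theory. The law of the piece after the very last zero is also classical, see \cite{SVY}. To our knowledge, the laws of the other pieces of the driving \emph{path}, the resulting decomposition, and the two applications are new. The change of sign of the drift that we use is Siegmund's duality \cite{Siegmund}. Diffusions put back to back also appear in Bismut's description of Brownian excursions \cite{Bismut} and in formulas for random eigenfunctions \cite{Ducatez}. Our main tool is a matrix-valued characteristic function of a path, in the spirit of \cite{CL}. It turns concatenation into multiplication, and reduces the splitting formula to a Wronskian identity.

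\subsection{Organization of the paper}
Section~\ref{sec:prelim} introduces the processes and the ascents and descents. Section~\ref{sec:split} contains the splitting formula, and Section~\ref{sec:faces} the decomposition into faces. The periodic equation is studied in Section~\ref{sec:periodic}, and the pathwise distance in Section~\ref{sec:distance}. The properties of the matrix characteristic function are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $W$ be a Wiener process. Throughout, $q>0$ is fixed and $T$ is an exponential time of rate $q$, independent of $W$. For $0<a<1$ and $b\ge0$ let $X^{a,b}$ be the unique strong solution of
\begin{equation}\label{CIR}
X_t=\int_0^t(a-bX_s)\,ds+\int_0^t\sqrt{2X_s}\,dW_s .
\end{equation}
An equation with diffusion coefficient $\sigma\sqrt x$ is reduced to \eqref{CIR} by multiplying the solution by $2/\sigma^2$. Our $a$ is therefore the Feller ratio $2a/\sigma^2$ of \cite{MRK}.

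We have $\pr(X^{a,b}_t=0)=0$ for $t>0$. By the comparison theorem \cite[Ch.~IX]{RY}, $X^{a,b}$ increases in $a$ and decreases in $b$. A solution with a positive initial value coincides with $X^{a,b}$ after its own first zero. Hence the last zero
\[
g_t(a,b)=\sup\{s\le t: X^{a,b}_s=0\}
\]
does not depend on the initial value, provided that there is a zero before $t$.

Away from zero, $R^{a,b}=\sqrt{2X^{a,b}}$ satisfies $dR=\mu_{a,b}(R)\,dt+dW$, where
\begin{equation}\label{mu}
\mu_{a,b}(x)=\frac{a-1/2}{x}-\frac{bx}2,\qquad -\mu_{a,b}=\mu_{1-a,-b}.
\end{equation}
We use this notation for all real $a$ and $b$. The process $R^{a,0}$ is a Bessel process of dimension $2a$.

\subsection{Reflecting diffusions}
For a continuous function $w$, we say that $r$ \emph{solves $E(\mu,w)$} on an interval if $r$ is continuous and positive there and
\[
r(t)-r(s)=\int_s^t\mu(r(u))\,du+w(t)-w(s).
\]

\begin{definition}
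A locally Lipschitz function $\mu\colon(0,\infty)\to\real$ is an admissible drift if $|\mu(x)|\le Cx$ for $x\ge1$ and a positive solution $m$ of $m'=2\mu m$ satisfies $\int_0^1(m+1/m)\,dx<\infty$.

A reflecting solution with drift $\mu$ is a continuous, non-negative, adapted process $R=\Theta(W)$ with $R_0=0$ and the following properties. It solves $E(\mu,W)$ on each interval where it is positive. Its zero set has Lebesgue measure zero. For each stopping time $\rho$ at which $R$ vanishes, $R_{\rho+\cdot}=\Theta(W_{\rho+\cdot}-W_\rho)$ a.s.\ on $\{\rho<\infty\}$.
\end{definition}

The integrability condition says that $0$ is a regular boundary. If $\mu$ is admissible, so is $-\mu$, with $1/m$ in place of $m$. For $0<a<1$ the drift $\mu_{a,b}$ is admissible, with $m(x)=x^{2a-1}e^{-bx^2/2}$, and $R^{a,b}$ is a reflecting solution by pathwise uniqueness. Solutions of Skorokhod's equation with a Lipschitz drift are further examples.

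Under $\pr_x^\mu$, let $\xi$ solve $E(\mu,W)$ from $\xi_0=x>0$ until the time $\tau\le\infty$ at which it hits zero. Put
\[
\varphi_\mu(x)=\ex_x^\mu e^{-q\tau},\qquad Z_\mu=\int_0^\infty\varphi_\mu(x)m(x)\,dx .
\]
Regularity of the boundary gives $\varphi_\mu(0+)=1$. Linear growth excludes explosion and gives $\varphi_\mu(\infty)=0$. Since $(m\varphi_\mu')'=2qm\varphi_\mu$ and $\varphi_\mu'\le0$, we have $Z_\mu<\infty$.

\subsection{Ascents and descents}
Let $\WW$ be the Polish space of continuous paths $w\colon[0,\zeta]\to\real$ with $w(0)=0$ and finite duration $\zeta=\zeta(w)\ge0$. Its metric is $|\zeta-\zeta'|+\sup_s|w(s\wedge\zeta)-w'(s\wedge\zeta')|$. We write $w[s,t]$ for the path $w(s+\cdot)-w(s)$ of duration $t-s$, and $\check w=w(\zeta-\cdot)-w(\zeta)$ for the reversed path. Concatenation of paths is denoted by $\oplus$, and the corresponding convolution of measures by $*$.

On $\{\tau<\infty\}$ put $\omega_t=2(\xi_t-x)-W_t$, $0\le t\le\tau$. Define measures on $\WW$ by
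\begin{equation}\label{AD}
\sA_x^\mu=\ex_x^{\mu}\bigl[e^{-q\tau};\ \check\omega\in\cdot\,\bigr],\qquad
\sD_x^\mu=\ex_x^{-\mu}\bigl[e^{-q\tau};\ \omega\in\cdot\,\bigr].
\end{equation}
Under $\pr_x^\mu$ the function $\xi_{\tau-\cdot}$ solves $E(\mu,\check\omega)$ and goes from $0$ to $x$. Under $\pr_x^{-\mu}$ the function $\xi$ solves $E(\mu,\omega)$ and goes from $x$ to $0$. We call these functions the \emph{ascent} and the \emph{descent}, so that \eqref{AD} gives the discounted laws of their drivers. The total masses are $\varphi_\mu(x)$ and $\varphi_{-\mu}(x)$. For $x=0$ both measures are the unit mass at the path of duration zero.

\subsection{Hitting times and behaviour near zero for CIR processes}
Let $\mu=\mu_{a,b}$ with $0<a<1$ and $b\in\real$. Then $\xi_t^2=e^{-bt}Y((e^{bt}-1)/b)$, where $Y$ is a squared Bessel process of dimension $2a$. The process $Y$ hits zero at a time distributed as $x^2/(2\gamma_{1-a})$, where $\gamma_c$ is a Gamma variable of shape $c$; see \cite{GJY}. Therefore
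\begin{equation}\label{tau}
\tau\overset{d}{=}\frac1b\log\Bigl(1+\frac{bx^2}{2\gamma_{1-a}}\Bigr),
\end{equation}
with the value $\infty$ if the argument is not positive. Here and below, formulas for $b=0$ are understood as limits. For $b>0$, substitute $y=bx^2/2$ in the definition of $Z_\mu$ and use the Beta law of $\gamma_{1-a}/(\gamma_{1-a}+\gamma_a)$. This and the analogous calculation for $b=0$ give
\begin{equation}\label{Z}
Z_{a,b}(q)\coloneqq Z_{\mu_{a,b}}=c_a\,b^{-a}\,\frac{\Gamma(q/b+1-a)}{\Gamma(q/b+1)},\qquad
Z_{a,0}(q)=c_a\,q^{-a},\qquad c_a=\frac{2^{a-1}\Gamma(a)}{\Gamma(1-a)} .
\end{equation}

Suppose that a positive function $r$ tends to zero at an endpoint of an interval. Let $\theta$ be the integral of $r^{-2}$ between a fixed interior point and the current time. We say that $r$ has \emph{rate} $\kappa$ at the endpoint if $\theta\to\infty$ and $(\log r)/\theta\to-\kappa$ there.

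\begin{lemma}\label{l:rate}
For $\mu=\mu_{a,b}$, $0<a<1$, almost every ascent has rate $1-a$ at its beginning, and almost every descent has rate $a$ at its end.
\end{lemma}

\begin{proof}
Under $\pr_x^\mu$ we have $d\log\xi=\xi^{-1}dW-(1-a)\,d\theta-\frac b2\,dt$. The martingale part has bracket $\theta$. On $\{\tau<\infty\}$ we have $\log\xi\to-\infty$, which forces $\theta\to\infty$. The law of large numbers for martingales then gives the rate $1-a$. For descents use \eqref{mu}.
\end{proof}

\section{Splitting the driving Brownian motion at the last zeros}\label{sec:split}

If $\mu_i\ge\mu_j$ are admissible drifts, then $h_{ij}=m_i/m_j$ is non-decreasing. We denote by $dh_{ij}$ the measure on $[0,\infty)$ with density $h_{ij}'$ and with an atom of size $h_{ij}(0+)$ at zero.

\begin{theorem}\label{th:split}
Let $R^1\ge\dots\ge R^n$ be reflecting solutions with admissible drifts $\mu_1\ge\dots\ge\mu_n$, driven by $W$. Let $g_1\le\dots\le g_n$ be their last zeros before $T$. Then the paths
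\[
W[0,g_1],\quad W[g_1,g_2],\quad\dots,\quad W[g_{n-1},g_n],\quad W[g_n,T]
\]
are independent. For $i\le j$, the laws of $W[0,g_i]$, $W[g_i,g_j]$ and $W[g_j,T]$ are, respectively,
\begin{gather*}
\sU_i=\frac1{Z_{-\mu_i}}\int_0^\infty\sD_x^{\mu_i}\,\frac{dx}{m_i(x)},\qquad
\sM_{ij}=\frac{Z_{\mu_j}}{Z_{\mu_i}}\int_{[0,\infty)}\sA_x^{\mu_i}*\sD_x^{\mu_j}\;dh_{ij}(x),\\
\sN_j=\frac1{Z_{\mu_j}}\int_0^\infty\sA_x^{\mu_j}\,m_j(x)\,dx .
\end{gather*}
\end{theorem}

\begin{remark}
For one constant drift this is Williams' decomposition at the minimum. In general $R^j$ may have infinitely many excursions in $[g_i,g_j]$, yet the noise on this interval is described by a single ascent and a single descent.
\end{remark}

We use the matrix functionals $\Phi=\Phi_{Q,\Sigma}$ of Appendix~\ref{app:Phi}. They satisfy $\|\Phi\|\le1$ and $\Phi(w\oplus w')=\Phi(w)\Phi(w')$, and the integrals $\widehat\rho=\int\Phi\,d\rho$ determine a finite measure $\rho$. The matrix $\Sigma$ is diagonal and purely imaginary. With $K=Q-qI+\Sigma^2/2$ we have
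\begin{equation}\label{BM}
e^{-qt}\,\ex\,\Phi(W[0,t])=e^{tK},\qquad \ex\,\Phi(W[0,T])=-qK^{-1}.
\end{equation}
For an admissible drift $\mu$ put $A(x)=\widehat{\sA^\mu_x}$, $D(x)=\widehat{\sD^\mu_x}$, and
\[
N=\int_0^\infty mA\,dx,\qquad U=\int_0^\infty\frac Dm\,dx,\qquad
S(x)=\ex_x^\mu\int_0^\tau e^{-qt}\Phi(W[0,t])\,dt .
\]
Then $\|A\|\le\varphi_\mu$, $\|D\|\le\varphi_{-\mu}$, and $A(0+)=D(0+)=I$ by Lemma~\ref{l:Phi}.

\begin{proposition}\label{p:ode}
We have $mS'=2DN$ and $2UN=-K^{-1}$. For admissible drifts $\mu_1\ge\mu_2$,
\begin{equation}\label{factor}
N_1=\Bigl(\int_{[0,\infty)}A_1D_2\,dh_{12}\Bigr)N_2,
\end{equation}
and the integral converges absolutely.
\end{proposition}

\begin{proof}
\emph{Step 1: differential equations.} Let $H(x)=\ex_x^\mu[e^{-q\tau}\Phi(W[0,\tau])]$. By \eqref{BM} and the strong Markov property, $S=(H-I)K^{-1}$. Thus $S$ is bounded, $S(0+)=0$ and $S(\infty)=-K^{-1}$. Under $\pr_x^{\pm\mu}$ we have $d\omega=\pm2\mu(\xi)\,dt+dW$. Apply Lemma~\ref{l:FK} to $H$, to $D$, and, after the transposition in Lemma~\ref{l:Phi}, to $A$. This gives
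\begin{align}
\tfrac12S''+(\mu+\Sigma)S'+KS+I&=0,\label{odeS}\\
\tfrac12D''+(\Sigma-\mu)D'+(K-2\mu\Sigma)D&=0,\label{odeD}\\
\tfrac12A''+A'(\mu-\Sigma)+A(K-2\mu\Sigma)&=0.\label{odeA}
\end{align}

\emph{Step 2: the derivative of $S$.} Let $V=mS'$ and $M(x)=\int_0^xm(y)\,dy$. By \eqref{odeS},
\begin{equation}\label{V}
V'=-2\Sigma V-2m(KS+I).
\end{equation}
The matrix $e^{2\Sigma x}$ is unitary and $m$ is integrable at zero. Hence $V(0+)$ exists, and $\|V(x)\|\le CM(x)$ for $x\ge1$. Differentiating \eqref{V}, and using \eqref{V} again to eliminate $KS+I$, we get
\[
V''=-2\Sigma V'+2\mu(V'+2\Sigma V)-2KV .
\]
So $V$ satisfies \eqref{odeD}, and $e^{-qt}\Phi(\omega[0,t])V(\xi_t)$ is a local martingale under $\pr_x^{-\mu}$. It is bounded up to $\tau\wedge\tau_n$, where $\tau_n$ is the hitting time of $n>x$.

The function $M$ is a scale function for the drift $-\mu$. Therefore the contribution of $\{\tau_n<\tau\}$ to the stopped expectation has norm at most
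\[
CM(n)\,\ex_x^{-\mu}[e^{-q\tau_n};\tau_n<\tau]=CM(x)\,\ex_x^{\uparrow}e^{-q\tau_n},
\]
where $\ex^\uparrow$ refers to the Doob transform by $M$, whose drift is $-\mu+m/M$. For $y\ge2$ the oscillation of $\log m$ on $[y-1/y,y]$ is bounded, so $m(y)/M(y)\le Cy$. The transformed process thus does not explode, and this contribution tends to zero as $n\to\infty$. Optional stopping gives
\begin{equation}\label{SD}
mS'=D\,V(0+).
\end{equation}

\emph{Step 3: the flux of $A$.} Let $G=\frac12mA'-mA\Sigma$. By \eqref{odeA}, $G'=-mAK$. This is integrable, so $G$ has finite limits at $0$ and $\infty$. Let $\chi$ be a smooth probability density supported in $(0,1)$, and let $\chi_n=\chi(\cdot-n)$. Integration by parts gives
\[
\Bigl\|\int G\chi_n\,dx\Bigr\|=\Bigl\|\int mA\bigl(\tfrac12\chi_n'+\mu\chi_n+\Sigma\chi_n\bigr)dx\Bigr\|
\le Cn\int_n^{n+1}m\varphi_\mu\,dx .
\]
The right-hand side has lower limit zero, because $Z_\mu<\infty$. Hence $G(\infty)=0$.

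\emph{Step 4: the Wronskian.} Put $h=h_{12}$ and $J=\frac12m_1A_1S_2'-G_1S_2$. By \eqref{odeS}, \eqref{SD} and the relation $h'=2(\mu_1-\mu_2)h$,
\begin{align*}
J'&=m_1A_1\bigl(\tfrac12S_2''+(\mu_1+\Sigma)S_2'+KS_2\bigr)\\
&=m_1A_1\bigl((\mu_1-\mu_2)S_2'-I\bigr)=\tfrac12h'A_1D_2V_2(0+)-m_1A_1 .
\end{align*}
At zero, $J(0+)=\frac12h(0+)V_2(0+)$. The function $\|m_1A_1\|+\|S_2'\|$ is integrable by \eqref{SD}, and $G_1(\infty)=0$. So $J(x_k)\to0$ for some sequence $x_k\to\infty$, and
\[
N_1=\frac12\lim_{k\to\infty}\Bigl(\int_{[0,x_k]}A_1D_2\,dh\Bigr)V_2(0+).
\]
For $\mu_1=\mu_2$ and $h\equiv1$ this says that $V(0+)=2N$. Hence $mS'=2DN$, and integrating $S'$ over $(0,\infty)$ gives $2UN=-K^{-1}$. For $\Phi\equiv1$ it says that $\int\varphi_{\mu_1}\varphi_{-\mu_2}\,dh=Z_{\mu_1}/Z_{\mu_2}<\infty$. This proves absolute convergence for every $\Phi$, and \eqref{factor} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:split}]
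\emph{Independence.} Fix $i$ and $\eps>0$. Let $\rho_0=0$ and $\rho_{k+1}=\inf\{t\ge\rho_k+\eps:R^i_t=0\}$. Put $\rho=\rho_k$ on $\{\rho_k\le T<\rho_{k+1}\}$, so that $g_i-\eps\le\rho\le g_i$. Given $\{\rho_k\le T\}$, the pair $(W_{\rho_k+\cdot}-W_{\rho_k},T-\rho_k)$ is a copy of $(W,T)$, independent of the past. The event $\{T<\rho_{k+1}\}$ is the event $\{T<\rho_1\}$ for this copy. Summing over $k$, we find that the path of $(W,R^1,\dots,R^n)$ on $[0,\rho]$ is independent of $(W_{\rho+\cdot}-W_\rho,T-\rho)$.

The latter pair determines all the pieces after $g_i$, because $R^j_\rho=0$ for $j\ge i$. These pieces do not depend on $\eps$. Letting $\eps\to0$, we see that they are independent of the path of $(W,R^1,\dots,R^n)$ on $[0,g_i]$, which determines all the pieces before $g_i$. This holds for each $i$, so the pieces are mutually independent.

\emph{The last piece.} We omit the index. Let $\rho$ now be the first time after $g$ at which $R=\eps$. Let $\rho_k$ be the successive times at which $R$ first reaches $\eps$ after a visit to zero. The event $\{\rho=\rho_k<T\}$ means that $\rho_k<T$ and that $R>0$ on $[\rho_k,T]$. By the strong Markov property,
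\[
\ex\bigl[\Phi(W[\rho,T])\mid\rho<T\bigr]=\ex_\eps^\mu\bigl[\Phi(W[0,T])\mid T<\tau\bigr]=\frac{S(\eps)}{S^\circ(\eps)},
\]
where $S^\circ$ is the function $S$ for $\Phi\equiv1$. Since $R_T>0$ a.s., the left-hand side tends to $\ex\,\Phi(W[g,T])$ as $\eps\to0$. By Proposition~\ref{p:ode}, $S(\eps)=2\bigl(\int_0^\eps D/m\,dx\bigr)N$. The right-hand side therefore tends to $N/Z_\mu$, and $W[g,T]$ has law $\sN$.

\emph{The other pieces.} Independence and \eqref{BM} give
\[
-qK^{-1}=\ex\,\Phi(W[0,g_i])\,\frac{N_i}{Z_{\mu_i}},\qquad
\frac{N_i}{Z_{\mu_i}}=\ex\,\Phi(W[g_i,g_j])\,\frac{N_j}{Z_{\mu_j}} .
\]
The matrices $N_i$ are invertible, since $2U_iN_i=-K^{-1}$. For $\Phi\equiv1$ this identity reads $2qZ_{\mu_i}Z_{-\mu_i}=1$. Comparing with Proposition~\ref{p:ode}, we obtain $\ex\,\Phi(W[0,g_i])=\widehat{\sU_i}$ and $\ex\,\Phi(W[g_i,g_j])=\widehat{\sM_{ij}}$. Lemma~\ref{l:unique} completes the proof.
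\end{proof}

The atom of $dh_{ij}$ measures for how long a CIR process keeps sharing its last zero with the squared Bessel process. This gives an exact profile of the transition $b\downarrow0$.

\begin{corollary}\label{c:cross}
For $0<a<1$, $b>0$ and $t>0$,
\[
\pr\bigl(g_t(a,b)=g_t(a,0)\bigr)=\frac{\sin\pi a}{\pi}\int_0^{bt}(bt-u)^{-a}(e^u-1)^{a-1}\,du .
\]
This tends to $1$ as $bt\to0$ and is equivalent to $(bt)^{-a}$ as $bt\to\infty$.
\end{corollary}

\begin{proof}
Here $h(x)=e^{bx^2/2}$, so the probability at time $T$ is $Z_{a,b}(q)/Z_{a,0}(q)$. By \eqref{Z} it equals $p^a\Gamma(p+1-a)/\Gamma(p+1)$, where $p=q/b$. Integrating the stated convolution against $qe^{-qt}dt$ gives the same value. Both sides are continuous in $t$, since the processes are a.s.\ positive at a fixed time. The limits follow from the formula.
\end{proof}

\section{Decomposition of Brownian motion into faces}\label{sec:faces}

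From now on $b\ge0$ is fixed, and we mostly omit it from the notation. Almost surely, the processes $X^a$ are ordered for all rational $a$. The one-sided limits $g_t(a+)\le g_t(a-)$ along the rationals then exist for all real $a\in(0,1)$.

\begin{definition}
A face at time $t$ is a pair $(a,w)$ with $g_t(a+)<g_t(a-)$ and $w=W[g_t(a+),g_t(a-)]$. We call $a$ its label and $\zeta(w)$ its length.
\end{definition}

We now construct the law of a face of length $\ell$. Choose $a$ uniformly in $(0,1)$. Given $a$, run independent Bessel processes of dimensions $2a$ and $2-2a$ from $1$ until they hit zero, at times $\tau$ and $\tau'$. Reverse the first path and append the second. Multiply time by $\ell/(\tau+\tau')$ and space by the square root of this number. The result is an excursion $r$ on $[0,\ell]$, with the junction at time $u=\ell\tau/(\tau+\tau')$. Its driver is
\[
w(s)=r(s)-\int_0^s\mu_{a,b}(r(v))\,dv .
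\]
Let $\Pi_\ell$ be the law of $(a,r,w)$ weighted by
\begin{equation}\label{weight}
\exp\Bigl\{\frac b2\bigl(u-(1-a)\ell\bigr)-\frac{b^2}8\int_0^\ell r(s)^2\,ds\Bigr\}.
\end{equation}
We use the same symbol for its marginals. The weight is at most $e^{b\ell/2}$, so $\Pi_\ell$ is weakly continuous in $\ell$.

\begin{theorem}\label{th:main}
Let $b\ge0$ and $t>0$.
\begin{itemize}
\item[$(i)$] Each $\Pi_\ell$ is a probability measure. Under it the label has the distribution function
\[
F_\ell(a)=\frac{e^{ab\ell}-1}{e^{b\ell}-1},\qquad 0\le a\le1 .
\]
\item[$(ii)$] Let $\ell_k=t\beta_k\prod_{j<k}(1-\beta_j)$, where the $\beta_k$ are independent and uniform on $(0,1)$. Given these lengths, let $(a_k,w_k)$ be independent with laws $\Pi_{\ell_k}$. The collection of faces at time $t$ has the same law as $\{(a_k,w_k):k\ge1\}$.
\item[$(iii)$] Almost surely, the faces $(a_k,w_k)$ at time $t$, with lengths $\ell_k$, determine the last zeros and the Brownian path:
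\[
g_t(a+)=\sum_{k:\,a_k>a}\ell_k,\qquad
W_s=\sum_kw_k\bigl((s-g_t(a_k+))^+\wedge\ell_k\bigr),\quad 0\le s\le t .
\]
\end{itemize}
\end{theorem}

We first work at the exponential time. Write $\sA^a_x$, $\sD^a_x$, $\sU_a$, $\sN_a$ for the measures associated with $\mu_{a,b}$, and put
\[
\nu_a=\int_0^\infty\sA_x^a*\sD_x^a\;\frac{2\,dx}x,\qquad \nu(da,dw)=da\,\nu_a(dw).
\]

\begin{proposition}\label{p:poisson}
The faces at time $T$ form a Poisson process on $(0,1)\times\WW$ with intensity $\nu$, and their lengths add up to $T$. Their labels and lengths have intensity $F_\ell(da)\,e^{-q\ell}d\ell/\ell$. With $g=g_T$, for measurable $f\ge0$,
\begin{equation}\label{palm}
\ex\sum_{\text{faces }(a,w)}f\bigl(a,W[0,g(a+)],w,W[g(a-),T]\bigr)
=\int_0^1da\int f(a,\cdot)\;d(\sU_a\otimes\nu_a\otimes\sN_a).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{Z} and Gauss's integral for the digamma function,
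\[
-\partial_q\log Z_{a,b}(q)=\int_0^\infty e^{-q\ell}F_\ell(a)\,d\ell .
\]
By Theorem~\ref{th:split}, the increasing process $a\mapsto T-g(a)$ has independent increments, and
\[
\ex\,e^{-\lambda(T-g(a))}=\frac{Z_{a,b}(q+\lambda)}{Z_{a,b}(q)}
=\exp\Bigl\{-\int_0^\infty(1-e^{-\lambda\ell})F_\ell(a)\,e^{-q\ell}\,\frac{d\ell}\ell\Bigr\}.
\]
It is therefore continuous in probability and starts from zero. Its limit at $a=1$ is at most $T$ and has the law of $T$, so it equals $T$. By the L\'evy--It\^o decomposition \cite[\S19]{Sato}, the process is the sum of its jumps, and they have the stated intensity. In particular, a.s.\ no label is rational, and $\sU_a$, $\sN_a$ are weakly continuous in $a$.

Take rational $0<\alpha<\alpha'<1$ and a partition $\alpha=\alpha_0<\dots<\alpha_n=\alpha'$ into steps of length $\delta$. By Theorem~\ref{th:split}, the paths $v_k=W[g(\alpha_k),g(\alpha_{k-1})]$ are independent, with laws
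\[
\sM_k=\delta\,\frac{Z_{\alpha_{k-1},b}(q)}{Z_{\alpha_k,b}(q)}\int_0^\infty
\sA_x^{\alpha_k}*\sD_x^{\alpha_{k-1}}\;2x^{2\delta-1}\,dx .
\]
We claim that $\delta^{-1}\sM_k\to\nu_a$ whenever $\delta\to0$ and $\alpha_k\to a$. The convergence is tested on bounded continuous functions that vanish for $\zeta\le\eps$, where $\eps>0$.

For fixed $x$, the measures $\sA^a_x$ and $\sD^a_x$ are weakly continuous in $a$. To see this, solve the CIR equations with parameters $a<a'$ and any real $b$ from the same point, with the same noise. The difference of the solutions, multiplied by $e^{bt}$, is a non-negative submartingale with mean $O(a'-a)$. By Doob's inequality $\xi$ is continuous in $a$ in probability, locally uniformly in time. The time $\tau$ is monotone in $a$, and its law is continuous in $a$ by \eqref{tau}. So it is continuous in probability as well.

Formula \eqref{tau} also gives domination. As $x\to0$, the mass of $\{\zeta>\eps\}$ under $\sA_x^{\alpha_k}*\sD_x^{\alpha_{k-1}}$ is $O(x^{2\alpha}+x^{2-2\alpha'})$, uniformly in the partition. The total mass is at most $\ex\exp(-qx^2/(2\gamma_1))$, which decays faster than any power of $x$. The claim follows by dominated convergence.

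Let $f\ge0$ be bounded and continuous on $[\alpha,\alpha']\times\WW$, and let it vanish for $\zeta\le\eps$. Since $g$ is monotone and $W$ is continuous, $\sum_kf(\alpha_k,v_k)$ converges a.s.\ to the sum of $f$ over the faces with labels in $[\alpha,\alpha']$. By the claim and compactness of $[\alpha,\alpha']$,
\[
\ex\,e^{-\sum_kf(\alpha_k,v_k)}=\prod_k\Bigl(1-\int(1-e^{-f(\alpha_k,\cdot)})\,d\sM_k\Bigr)
\longrightarrow\exp\Bigl\{-\int_{[\alpha,\alpha']\times\WW}(1-e^{-f})\,d\nu\Bigr\}.
\]
This proves the Poisson property.

The triple $(W[0,g(\alpha_k)],v_k,W[g(\alpha_{k-1}),T])$ has law $\sU_{\alpha_k}\otimes\sM_k\otimes\sN_{\alpha_{k-1}}$. Take a bounded continuous $f$ that vanishes when the middle path has duration at most $\eps$. The corresponding sums are bounded by $\|f\|_\infty T/\eps$, so the same passage to the limit proves \eqref{palm} for such $f$ and labels in $[\alpha,\alpha']$. These functions determine the two measures in \eqref{palm}.
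\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that
\begin{equation}\label{nuPi}
\nu=\int_0^\infty\Pi_\ell\;e^{-q\ell}\,\frac{d\ell}\ell .
\end{equation}
For $b=0$ this is Brownian scaling: $\ell=x^2(\tau+\tau')$, so $2\,dx/x=d\ell/\ell$. In general we apply Girsanov's theorem, localized at the hitting times of large levels. On $\{\tau<\infty\}$, the law of $\xi$ for the drift $\mu_{a,b}$ has the following density with respect to its law for $\mu_{a,0}$:
\[
\exp\Bigl\{-\frac b2\int_0^\tau\xi\,dW-\frac{b^2}8\int_0^\tau\xi^2ds\Bigr\}
=\exp\Bigl\{\frac{bx^2}4+\frac{ab\tau}2-\frac{b^2}8\int_0^\tau\xi^2ds\Bigr\}.
\]
Here we used $d\xi^2=2a\,dt+2\xi\,dW$. For the descent, $(a,b)$ is replaced by $(1-a,-b)$. In the product of the two densities the terms with $x^2$ cancel, and \eqref{weight} remains. This proves \eqref{nuPi}.

$(i)$ Comparing \eqref{nuPi} with the intensity of labels and lengths in Proposition~\ref{p:poisson} gives the assertion for almost every $\ell$. Continuity gives it for every $\ell$.

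$(ii)$ The lengths at time $T$ form a Poisson process of intensity $e^{-q\ell}d\ell/\ell$ with sum $T$. After division by $T$ they are independent of $T$, and in size-biased order they form a uniform stick-breaking of $[0,1]$; see \cite[Ch.~9]{Kingman}. By \eqref{nuPi} they are marked independently according to $\Pi_\ell$. Conditioning on $T$ proves $(ii)$ for almost every $t$.

To reach every $t$, compare the Laplace functionals at a bounded continuous $f\ge0$ that vanishes for $\zeta\le\eps$ and for labels outside $[\alpha,\alpha']$. For the stick-breaking model this functional is continuous in $t$, because $\Pi_\ell$ is weakly continuous. For the actual faces it is continuous too. Indeed, $X^\alpha_t>0$ a.s., so the faces with labels above $\alpha$ are the same at all times close to $t$.

$(iii)$ By $(ii)$ the lengths add up to $t$, which gives the first formula. Arrange them in decreasing order. The complement of the first $n$ faces consists of at most $n+1$ intervals. By $(ii)$ their total length a.s.\ decays exponentially in $n$. Since $W$ is H\"older continuous, the sum of its oscillations on these intervals tends to zero. For the same reason the series converges absolutely and uniformly. This gives the second formula.
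\end{proof}

\begin{remark}
The law of the lengths does not depend on $b$. For $b=0$ the labels are uniform and independent of the lengths, so $a\mapsto1-g_t(a)/t$ is the distribution function of a Dirichlet process with uniform base measure of mass one. For $b>0$ a face of length $\ell$ has its label tilted by $e^{ab\ell}$. In both cases the labels are a.s.\ dense in $(0,1)$.
\end{remark}

\section{The periodic equation and the law of its critical parameter}\label{sec:periodic}

Fix $t>0$. Let $\widetilde W$ be the function on $\real$ that agrees with $W$ on $[0,t]$ and has $t$-periodic increments.

\begin{definition}
A touching solution is a pair $(a,r)$, where $a\in\real$ and $r\ge0$ is a continuous $t$-periodic function that has at least one zero and solves $E(\mu_{a,b},\widetilde W)$ on each interval where it is positive.
\end{definition}

This notion is pathwise, and it needs no rule of reflection.

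\begin{theorem}\label{th:periodic}
Let $b\ge0$ and $t>0$. Almost surely there is a unique touching solution $(a^*,r^*)$ such that $r^*\ge r$ for every touching solution $(a,r)$. The function $r^*$ has exactly one zero $u^*$ in $[0,t)$. This zero is uniformly distributed and independent of the triple
\[
\bigl(a^*,\ r^*(u^*+\cdot)|_{[0,t]},\ \widetilde W[u^*,u^*+t]\bigr),
\]
whose law is $\Pi_t$. In particular,
\[
\pr(a^*\le a)=\frac{e^{abt}-1}{e^{bt}-1},\qquad 0\le a\le1 .
\]
For the Bessel equation the critical dimension $2a^*$ is uniform on $(0,2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a shifted face is a Brownian motion.} Put $w^{(u)}=w[u,\zeta]\oplus w[0,u]$. For an arbitrary matrix $B$ of the same size as $\Phi$, let
\[
\Gamma_a=\int\nu_a(dw)\int_0^\zeta\Phi(w[0,u])\,B\,\Phi(w[u,\zeta])\,du .
\]
This is integrable in $a$, since $\int\zeta\,d\nu=1/q$. The faces cover almost all of $[0,T]$. Hence \eqref{BM} and \eqref{palm} give
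\[
qK^{-1}BK^{-1}=\ex\int_0^T\Phi(W[0,u])\,B\,\Phi(W[u,T])\,du
=\int_0^1\widehat{\sU_a}\,\Gamma_a\,\widehat{\sN_a}\,da .
\]
Multiply on the right by $-K/q$, which equals $\widehat{\sN_a}^{-1}\widehat{\sU_a}^{-1}$ for every $a$, and take traces:
\[
\tr(-K^{-1}B)=\int_0^1\tr\Gamma_a\,da=\int\nu(da,dw)\int_0^\zeta\tr\bigl(\Phi(w^{(u)})B\bigr)\,du .
\]
Since $B$ is arbitrary, \eqref{nuPi} and \eqref{BM} yield
\[
\int_0^\infty e^{-q\ell}\,d\ell\int\Pi_\ell(dw)\,\frac1\ell\int_0^\ell\Phi(w^{(u)})\,du
=\int_0^\infty e^{-q\ell}\,\ex\,\Phi(W[0,\ell])\,d\ell .
\]
Let $w$ have law $\Pi_\ell$, and let $u$ be independent and uniform on $[0,\ell]$. By Lemma~\ref{l:unique}, $w^{(u)}$ is a Brownian motion on $[0,\ell]$ for almost every $\ell$. By weak continuity this holds for every $\ell$.

We may thus realize $W[0,t]$ as $w^{(u)}$, where $(a,r,w)$ has law $\Pi_t$. Extend $r$ periodically. Then $(a,r(u+\cdot))$ is a touching solution, with a single zero $t-u$ in the period. It remains to prove that it is the largest one.

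\emph{Step 2: maximality.} Shift time so that $r$ vanishes at the multiples of $t$. Suppose that a touching solution $(\tilde a,\tilde r)$ satisfies $\tilde r(s)>r(s)$ at some point. By continuity we may take $s\in(0,t)$.

First let $\tilde a\ge a$. Put $\Delta=\tilde r-r$ and $c=(a-1/2)^+$. On $[s,t)$, as long as $\Delta>0$,
\begin{equation}\label{logD}
(\log\Delta)'\ge-\frac c{r\tilde r}-\frac{|b|}2\ge-\frac c{r^2}-\frac{|b|}2 .
\end{equation}
So $\Delta\ge C^{-1}e^{-c\theta}$ on $[s,t)$, where $\theta=\int_s^\cdot r^{-2}$. By Lemma~\ref{l:rate},
\[
r/\tilde r\le r/\Delta\le e^{-(a-c+o(1))\theta},\qquad a-c=\min(a,1/2)>0 .
\]
Consequently $\int_s^t(r\tilde r)^{-1}=\int_0^\infty(r/\tilde r)\,d\theta<\infty$. The first inequality in \eqref{logD} now shows that $\Delta(t)>0$. Then $\Delta$ is positive slightly after $t$, and the argument can be repeated in the next period. Thus $\tilde r>0$ on $[s,2t]$. This is impossible for a periodic function that has a zero.

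If $\tilde a<a$, reverse time. By \eqref{mu} the parameters become $1-\tilde a>1-a$ and $-b$. By Lemma~\ref{l:rate} the reversed excursion has rate $1-a$ at its end, so the same argument applies.

Hence $r$ is the largest touching solution. It is not identically zero, so the equation determines its parameter.
\end{proof}

\begin{remark}
For $b=0$, integration over a period gives $W_t=(\frac12-a^*)\int_0^tds/r^*(s)$. The value $a^*=1/2$ thus corresponds to a Brownian bridge. In this case the drift vanishes, $r^*=W-\min W$, and the transformation is that of Vervaat.
\end{remark}

\section{Pathwise distance between the processes and critical exponents}\label{sec:distance}

By the comparison theorem, $\ex|X^{a'}_t-X^a_t|=|a'-a|\int_0^te^{-bs}ds$. This is the linear rate in the coefficients that appears in \cite{MRK}. Along a single path of $W$ the behaviour is different. For real $a$, let $X^{a+}_t$ be the limit of $X_t^{a'}$ as $a'\downarrow a$ through the rationals.

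\begin{theorem}\label{th:exponent}
Let $b\ge0$ and $t>0$. Almost surely, for every face at time $t$ whose label $a$ is less than $1/2$,
\[
\lim_{a'\downarrow a,\ a'\in\mathbb Q}\frac{\log\bigl(X^{a'}_t-X^{a+}_t\bigr)}{\log(a'-a)}=\frac a{1-a}.
\]
In particular, $a\mapsto X_t^a$ is a.s.\ not Lipschitz on any subinterval of $(0,1/2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the path near a face.} We first work at time $T$. For a face with label $a$, put $s_0=g_T(a+)$ and $s_1=g_T(a-)$. Almost surely every face has the following two properties.
\begin{itemize}
\item[(A)] There is a continuous function $r$ on $[s_0,T]$ that vanishes exactly at $s_0$ and $s_1<T$ and solves $E(\mu_{a,b},W)$ elsewhere. It has rate $a$ to the left of $s_1$, and rate $1-a$ to the right of $s_0$ and of $s_1$.
\item[(B)] As $a'\downarrow a$, we have $0<s_0-g_T(a')=O((a'-a)^n)$ for every $n$.
\end{itemize}
Property (A) follows from \eqref{palm} and Lemma~\ref{l:rate}.

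In (B), the difference is the total length of the faces with labels in $(a,a')$. It is positive, since the labels are dense. By the Mecke formula for Poisson processes, it suffices to prove the upper bound for a fixed $a$. As $F_\ell'\le1+b\ell$, for each $\eta\in(0,1)$ the sum of $\ell^\eta$ over the faces with labels in $(a,a+\eps]$ has mean $O(\eps)$. By the Borel--Cantelli lemma along $\eps=2^{-j}$, this sum is a.s.\ $O(\eps^{1/2})$. The total length is then $O(\eps^{1/(2\eta)})$, which proves (B).

\emph{Step 2: differential inequalities.} Fix a path with these properties and a label $a<1/2$. Let $a'\in(a,1/2)$ be rational, and put
\[
\eps=a'-a,\qquad L=\log(1/\eps),\qquad k=\tfrac12-a,\qquad R=R^{a'},\qquad \Delta=R-r .
\]
The process $R$ is positive on $[s_0,T]$, and its drift is negative. By (B) and the H\"older continuity of $W$,
\[
0<\Delta(s_0)\le W_{s_0}-W_{g_T(a')}=O(\eps^2).
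\]
Away from $s_0$ and $s_1$,
\begin{equation}\label{Delta}
\Delta'=\frac\eps R+\frac{k\Delta}{rR}-\frac b2\Delta .
\end{equation}
So $\Delta>0$, the function $e^{bs/2}\Delta(s)$ increases, and
\begin{equation}\label{three}
\Delta'\le\frac1r,\qquad \Delta'\le\frac\eps r+\frac{k\Delta}{r^2},\qquad
(\log\Delta)'\ge\frac k{r^2(1+\Delta/r)}-\frac b2 .
\end{equation}

Fix $v\in(s_0,s_1)$. We parametrize the intervals $(s_0,v]$, $[v,s_1)$ and $(s_1,T]$ by $\theta\in[0,\infty)$, the integral of $r^{-2}$ counted from $v$, $v$ and $T$, respectively. Let $\kappa$ be the rate on the interval in question. By (A), $r=\eps^{o(1)}e^{-\kappa\theta}$ uniformly for $\theta\le2L$. The same estimate holds for the integral $\int ds/r=\int r\,d\theta$ over the part of the interval beyond $\theta$.

\emph{Step 3: the interval $(s_0,v]$.} At $\theta=2L$ the first inequality in \eqref{three} gives $\Delta\le\eps^{2(1-a)+o(1)}$. Note that $1-a-k=1/2$. The second inequality and Gr\"onwall's lemma give
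\[
\Delta(v)\le e^{2kL}\eps^{2(1-a)+o(1)}+\eps\int_0^\infty e^{k\theta}r\,d\theta=\eps^{1+o(1)} .
\]
Also $\Delta(v)\ge\eps/C$ by \eqref{Delta}, because $R$ is bounded uniformly in $a'$. Hence $\Delta(v)=\eps^{1+o(1)}$.

\emph{Step 4: the interval $[v,s_1)$.} The second inequality gives $\Delta\le\eps^{1+o(1)}e^{k\theta}$. Since $k+a=1/2$, it follows that $\Delta/r\to0$ uniformly for $\theta\le(2-\eta)L$, for each small $\eta>0$. By the third inequality, $\Delta\ge\eps^{1-k(2-\eta)+o(1)}$ at $\theta=(2-\eta)L$. Use the monotonicity of $e^{bs/2}\Delta$ and let $\eta\to0$. As $1-2k=2a$, we find that $\Delta=\eps^{2a+o(1)}$ at $\theta=2L$.

\emph{Step 5: the interval $(s_1,T]$.} Put $\theta_*=2aL/(1-a)$. Between the point reached in Step 4 and the point $\theta=\theta_*$ of the present interval, $\int ds/r=\eps^{2a+o(1)}$. By the first inequality and monotonicity, $\Delta=\eps^{2a+o(1)}$ at $\theta_*$ as well. For $\theta\le\theta_*$, the second inequality and the condition $2a<1$ give
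\[
\Delta\le\eps^{2a+o(1)}e^{k(\theta_*-\theta)},\qquad\text{while}\qquad
r=\eps^{2a+o(1)}e^{(1-a)(\theta_*-\theta)} .
\]
So $\Delta/r\to0$ uniformly for $\theta\le\theta_*-\eta L$. As in Step 4, the third inequality supplies the matching lower bound. Therefore
\[
\Delta(T)=\eps^{2a+o(1)}e^{k\theta_*}=\eps^{\frac a{1-a}+o(1)} .
\]
In particular $X^{a+}_T=r(T)^2/2>0$. The assertion at time $T$ follows from
\[
X^{a'}_T-X^{a+}_T=\tfrac12\Delta(T)\bigl(R_T+r(T)\bigr).
\]

\emph{Step 6: a fixed time.} By Fubini's theorem, a.s.\ the assertion holds at almost every time $s$. Fix a rational $\alpha\in(0,1/2)$. Since $X^\alpha_t>0$, we can choose such a time $s<t$ with $X^\alpha>0$ on $[s,t]$. The labels above $\alpha$ are the same at times $s$ and $t$. On $[s,t]$ all the processes $R^{a'}$ with $\alpha\le a'\le1/2$ stay in a compact subset of $(0,\infty)$. For such a label $a<1/2$, equation \eqref{Delta} with $r=\sqrt{2X^{a+}}$ then gives
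\[
C^{-1}\Delta(s)\le\Delta(t)\le C(\Delta(s)+\eps).
\]
The exponent $a/(1-a)$ is less than one, so it is the same at time $t$. Letting $\alpha\downarrow0$ proves the limit formula. The last assertion follows because the labels are dense.
\end{proof}

\begin{remark}
The threshold $1/2$ is sharp. For $a>1/2$ the equation for $R^a$ holds across its zeros, and $\int_0^tds/R^a_s<\infty$; see \cite[Ch.~XI]{RY}, and use Girsanov's theorem for $b>0$. Subtracting two such equations gives $0\le R^{a'}_t-R^a_t\le(a'-a)\int_0^tds/R^{a'}_s$ for $1/2<a<a'$. So $a\mapsto X^a_t$ is a.s.\ locally Lipschitz on $(1/2,1)$.
\end{remark}

\section{Appendix}

\subsection{A matrix characteristic function of a path}\label{app:Phi}
Let $\Sigma$ be a diagonal $n\times n$ matrix with purely imaginary entries. Let $Q$ be a complex matrix with $Q+Q^*\le0$. For $w\in\WW$ put
\[
\Phi_{Q,\Sigma}(w)=\Psi(\zeta)\,e^{\Sigma w(\zeta)},\qquad\text{where}\quad
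\Psi'=\Psi\,e^{\Sigma w}Qe^{-\Sigma w},\quad\Psi(0)=I .
\]
We use the operator norm. The choice $n=1$, $Q=\Sigma=0$ gives $\Phi\equiv1$.

\begin{lemma}\label{l:Phi}
The functional $\Phi$ is continuous, $\|\Phi\|\le1$, and $\|\Phi(w)-I\|\le\|Q\|\zeta+\|\Sigma\|\,|w(\zeta)|$. Moreover,
\[
\Phi(w\oplus w')=\Phi(w)\Phi(w'),\qquad \Phi_{Q,\Sigma}(\check w)^\top=\Phi_{Q^\top,-\Sigma}(w).
\]
If $\omega$ is a continuous semimartingale with bracket $t$, then $\Phi_t=e^{-qt}\Phi(\omega[0,t])$ satisfies $d\Phi_t=\Phi_t(K\,dt+\Sigma\,d\omega_t)$, where $K=Q-qI+\Sigma^2/2$. In particular, \eqref{BM} holds.
\end{lemma}

\begin{proof}
The matrices $e^{\Sigma w}$ are unitary, so $(\Psi\Psi^*)'\le0$. This gives both bounds. Continuity follows from Gr\"onwall's lemma. For piecewise linear $w$, the matrix $\Phi(w)$ is the ordered product of the factors $e^{Q\Delta t+\Sigma\Delta w}$. The two algebraic identities are then clear, and they extend by continuity. The differential is given by It\^o's formula.
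\end{proof}

\begin{lemma}\label{l:unique}
A finite measure $\rho$ on $\WW$ is determined by the integrals $\int\Phi_{Q,\Sigma}\,d\rho$.
\end{lemma}

\begin{proof}
Let $\Sigma$ have entries $i\lambda_k$. Let $Q$ have diagonal entries $-p_k\le-1$, ones just above the diagonal, and zeros elsewhere. Then $Q+Q^*\le0$. With $t_0=0$ and $t_n=\zeta$,
\[
\Phi(w)_{1n}=\int_{0<t_1<\dots<t_{n-1}<\zeta}\ \prod_{k=1}^n
e^{-p_k(t_k-t_{k-1})+i\lambda_k(w(t_k)-w(t_{k-1}))}\,dt_1\cdots dt_{n-1}.
\]
By uniqueness of Fourier--Laplace transforms, the integrals determine the image of $\rho(dw)\,dt_1\cdots dt_{n-1}$ under $(t_k,w(t_k))_{k\le n}$. The case $n=1$ gives $\rho(\zeta=0)$. On $\{\zeta>0\}$, multiply by $(n-1)!/\zeta^{n-1}$. We obtain the distribution of the polygon that interpolates $w$ at $0$, at $\zeta$ and at $n-1$ independent uniform times. This polygon converges to $w$ as $n\to\infty$.
\end{proof}

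\subsection{A matrix Feynman--Kac formula}

\begin{lemma}\label{l:FK}
Let $\mu$ be admissible and let $\beta$ be continuous on $(0,\infty)$. Under $\pr_x^\mu$ let $d\omega=\beta(\xi)\,dt+dW$, and suppose that $\omega$ extends continuously to $\tau$ on $\{\tau<\infty\}$. Put $\Phi_t=e^{-qt}\Phi(\omega[0,t])$. If a matrix function $u$ satisfies
\begin{equation}\label{FK}
\tfrac12u''+(\mu+\Sigma)u'+(K+\beta\Sigma)u=0,
\end{equation}
then $\Phi_tu(\xi_t)$ is a local martingale before $\tau$. The function $u(x)=\ex_x^\mu[\Phi_\tau;\tau<\infty]$ is of class $C^2$ and satisfies \eqref{FK}.
\end{lemma}

\begin{proof}
The first assertion is It\^o's formula. Let $\rho$ be the exit time from a compact interval in $(0,\infty)$. By optional stopping, every solution $v$ of \eqref{FK} on this interval satisfies $v(x)=\ex_x^\mu[\Phi_\rho v(\xi_\rho)]$. So $v$ is determined by its two boundary values. Counting dimensions shows that the boundary value problem is solvable for all boundary data. By the strong Markov property and multiplicativity, $u(x)=\ex_x^\mu[\Phi_\rho u(\xi_\rho)]$. Hence $u$ equals the solution with the same boundary values.
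\end{proof}

\end{document}
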